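# A short proof of the PTAS for total weighted completion time on identical parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skutella & Woeginger proved that minimizing the weighted sum of job completion times on $m$ identical machines admits a deterministic polynomial time approximation scheme, even if $m$ is part of the input. We give a short, self-contained proof of their theorem. If $m$ is bounded in terms of the desired accuracy, a shortest path computation suffices. Otherwise we draw start times independently from a time-indexed linear program that leaves a small fraction of the machines unused, and we move every job that does not fit to one spare machine. The proof rounds neither processing times nor weights, and it does not classify jobs by size or ratio.

**Key words:** scheduling, weighted completion time, approximation scheme, time-indexed linear program, randomized rounding

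## 1 Introduction

**The problem.** An instance consists of $m$ identical machines and jobs $1,\dots,n$, all available at time $0$. Job $j$ has a positive rational processing time $p_j$ and a positive rational weight $w_j$. A schedule gives each job $j$ a machine and an interval $[C_j-p_j,C_j)\subseteq[0,\infty)$, such that intervals on the same machine are disjoint. We seek a schedule of minimum *value* $\sum_j w_jC_j$. With $m$ part of the input, this problem is written $\mathrm P\,||\sum w_jC_j$.

**Complexity and approximation.** The problem is strongly NP-hard (Garey & Johnson 1979). A *polynomial time approximation scheme* (PTAS) finds, for each fixed $\varepsilon>0$ and in polynomial time, a schedule whose value is at most $1+\varepsilon$ times the optimum. It is called *efficient* if the degree of the polynomial does not depend on $\varepsilon$.

**Known approximation results.** Sahni (1976) gave an approximation scheme for constant $m$. For arbitrary $m$, Kawaguchi & Kyan (1986) obtained the ratio $\frac12(1+\sqrt2)$; von Aspern, Schulz, & Vairo (2026) have a short proof of that bound. Chan, Muriel, & Simchi-Levi (1998) bounded the integrality gap of the time-indexed relaxation by the same constant.

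The first PTAS is due to Skutella & Woeginger (2000). They begin with instances whose ratios $w_j/p_j$ lie in a constant range. Building on Alon, Azar, Woeginger, & Yadid (1998), they bound the machine loads of optimal schedules, round big and small jobs separately, and solve an integer program with the algorithm of Lenstra (1983). They then split a general instance into such ranges and bound the cost of concatenating the partial schedules.

The concatenation step can be simplified; see Afrati et al. (1999) and Epstein & Levin (2014), who extend this route to related machines. A scheme for a constant range of ratios is still required. A second route, due to Afrati et al. and extended by Chekuri & Khanna (2001), also handles release dates. It rounds the input, modifies it so that no job waits long, and runs a dynamic program over time that tracks machine states and pending big and small jobs.

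**Contribution of this paper.** We reprove the theorem of Skutella & Woeginger without either of these constructions. The starting point is that merging $r$ machines into one multiplies the completion times on them by at most $r$. We use this fact twice.

- Giving up a $\delta$-fraction of the machines costs only a factor $1+O(\delta)$. With this much slack, a job with an independently drawn start time fits except with probability exponentially small in $\delta^2m$.
- Running *all* jobs on one machine costs only a factor $m$. For large $m$, one spare machine can therefore take the jobs that do not fit at negligible expected cost.

This settles all $m$ above a constant depending on $\varepsilon$, and the remaining case is Sahni's, which we prove in a few lines. The only outside results used are Smith's rule and the polynomial time solvability of linear programs with rational data (Khachiyan 1979).

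The individual tools are known. Time-indexed relaxations appear in Dyer & Wolsey (1990) and, in essentially our form, in Li (2017). Randomized rounding and its derandomization come from Raghavan & Thompson (1987) and Raghavan (1988). Sampling intervals with slack and discarding those that do not fit is familiar from packing problems, see Calinescu, Chakrabarti, Karloff, & Rabani (2011).

Closest in spirit is the work of Im, Li, & Moseley (2020) on throughput maximization, where LP rounding gives a ratio arbitrarily close to $1$ for large $m$. Armbruster, Grandoni, Tinguely, & Wiese (2026) use that result to reduce to constant $m$. In the throughput problem, however, jobs may be dropped. Our contribution is to observe that merging machines pays both for the slack and for the discarded jobs. We know of no earlier proof of the PTAS along these lines.

**Organization of the paper.** Section 2 contains two elementary lemmas. Section 3 treats few machines, and Section 4 treats many machines and completes the proof. The scheme obtained there is not efficient, whereas that of Skutella & Woeginger is. Section 5, which is not needed for the main theorem, recovers this additional property.

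## 2 Preliminaries

After scaling, all $p_j$ and $w_j$ are positive integers. We assume $m<n$, since otherwise every job can have its own machine. Number the jobs so that $w_1/p_1\ge\dots\ge w_n/p_n$, and put $P_j:=p_1+\dots+p_j$.

Smith's rule (Smith 1956) states that any set of jobs is scheduled optimally on one machine in order of increasing index and without idle time. It follows by exchanging adjacent jobs. Writing $Z_\ell$ for the optimal value on $\ell$ machines, we have in particular
$$Z_1=\sum_j w_jP_j. \tag{1}$$

The first inequality of the next lemma is also implied by a bound of Eastman, Even, & Isaacs (1964).

**Lemma 2.1.** *We have $Z_1\le mZ_m$, and $Z_{m-k}\le\left(1+\frac{2k}{m}\right)Z_m$ for every integer $0\le k\le m/2$.*

*Proof.* Take an optimal schedule on $m$ machines, with completion times $C_j$. To *merge* $r$ machines, process their jobs on one machine, without idle time, in order of nondecreasing $C_j$. Job $j$ and its new predecessors were all processed on $r$ machines during $[0,C_j)$, so $j$ now completes by time $rC_j$.

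Merging all machines gives the first inequality. For the second, choose the $2k$ machines that contribute least to the value. Together they contribute at most $\frac{2k}{m}Z_m$, and merging them in pairs at most doubles this amount. □

From now on fix $0<\varepsilon\le1$ and let $\delta:=1/\lceil 9/\varepsilon\rceil$. Let $T$ consist of $0$ and all powers $(1+\delta/n)^h$, $h=0,1,2,\dots$, that do not exceed $2P_n$. Then $|T|=O\big(\frac n\delta\log P_n\big)$, and $T$ can be written down in time polynomial in the input size and $1/\varepsilon$.

**Lemma 2.2.** *For every $\ell\ge1$ there is a schedule on $\ell$ machines of value at most $(1+2\delta)Z_\ell$ in which all start times belong to $T$ and each machine processes its jobs in order of increasing index.*

*Proof.* Take an optimal schedule that obeys Smith's rule. On each machine, keep the first job at time $0$. Start each further job at the smallest power of $1+\delta/n$ that is at least the new completion time of its predecessor. As that time is at least $1$, the exponent is nonnegative.

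By induction, the completion time of the $r$-th job on a machine grows by a factor of at most $(1+\delta/n)^{r-1}\le e^\delta\le1+2\delta$. In particular, no start time exceeds $2P_n$. □

## 3 The approximation scheme for a constant number of machines

The following is a version of the dynamic program of Sahni (1976).

**Theorem 3.1.** *For fixed $m$, a schedule of value at most $(1+2\delta)Z_m$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Build a directed graph with layers $0,\dots,n$, each a copy of $(T\cup\{\infty\})^m$. For a node $\mathbf t$ in layer $j$, the entry $t_i$ stands for the start time of the first job of index greater than $j$ on machine $i$, with $t_i=\infty$ if there is none.

Join $\mathbf t$ in layer $j-1$ to $\mathbf t'$ in layer $j$ if they differ in exactly one entry $i$ and $t_i+p_j\le t_i'$. This arc has length $w_j(t_i+p_j)$ and means that job $j$ starts on machine $i$ at time $t_i$.

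Each path from layer $0$ to layer $n$ describes a feasible schedule whose value is the length of the path. The schedule of Lemma 2.2, with $\ell=m$, arises in this way. So it suffices to find a shortest such path, and the graph has at most $nm(|T|+1)^{m+1}$ arcs. □

## 4 The approximation scheme for an arbitrary number of machines

Let $m_0:=16\,\delta^{-2}\ln(1/\delta)$. In view of Theorem 3.1, we make the following assumption until the final theorem of this section.

**Assumption 4.1.** *The number of machines satisfies $m\ge m_0$.*

We need only two consequences:
$$\delta m\ge1\qquad\text{and}\qquad 2m\,e^{-\delta^2m/2}\le\delta. \tag{2}$$
For the second, note that its left side is decreasing for $m\ge2/\delta^2$ and equals $32\,\delta^6\ln(1/\delta)\le32\,\delta^5\le\delta$ at $m_0$.

### 4.1 The randomized algorithm

**The linear program.** For each job $j$ and each $t\in T$, the variable $x_{jt}\ge0$ represents the probability that $j$ starts at time $t$. The probability that $j$ is running at time $t$ is then
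$$y_{jt}:=\sum_{s\in T:\ s\le t<s+p_j}x_{js}.$$
Compute an optimal solution of the following program, and denote its value by $Z_{LP}$.
$$
\begin{aligned}
\min\quad&\sum_j\sum_{t\in T}w_j(t+p_j)\,x_{jt}\\
\text{subject to}\quad&\sum_{t\in T}x_{jt}=1&&\text{for all } j,\\
&\sum_j y_{jt}\le(1-\delta)m&&\text{for all } t\in T.
\end{aligned}
$$

**The sampling step.** Independently for each job $j$, draw a tentative start time $\tau_j\in T$ with $\Pr[\tau_j=t]=x_{jt}$.

**The scheduling step.** Let $N_j$ be the number of jobs $h\ne j$ with $\tau_h\le\tau_j<\tau_h+p_h$. Say that $j$ *fits* if $N_j\le m-2$.

Go through the jobs that fit in order of nondecreasing $\tau_j$. Start each at time $\tau_j$ on one of the machines $1,\dots,m-1$ that is free at this time. There is such a machine, because every previously placed job that is unfinished at time $\tau_j$ is counted by $N_j$.

Process all other jobs on machine $m$, in order of increasing index and without idle time.

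### 4.2 The analysis of the randomized algorithm

We first show that the reduced capacity in the linear program costs little.

**Lemma 4.2.** *Under Assumption 4.1, the linear program is feasible and $Z_{LP}\le(1+8\delta)Z_m$.*

*Proof.* Let $k:=\lceil\delta m\rceil$. By (2), $k\le2\delta m\le m/2$. Since $m-k\le(1-\delta)m$, the start times of the schedule in Lemma 2.2 for $m-k$ machines give a feasible $0$–$1$ solution. By Lemma 2.1, its value is at most
$$(1+2\delta)Z_{m-k}\le(1+2\delta)(1+4\delta)Z_m\le(1+8\delta)Z_m.\qquad\square$$

The next lemma does not use the capacity constraints. This will matter for the derandomization.

**Lemma 4.3.** *Suppose that each row $(x_{jt})_{t\in T}$ of $x$ is a probability distribution. Then the sampling and scheduling steps produce a schedule of expected value at most*
$$F(x):=\sum_j\sum_{t\in T}w_j\,x_{jt}\Big(t+p_j+P_j\,(1+\delta)^{1-m}\prod_{h\ne j}(1+\delta y_{ht})\Big).$$

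*Proof.* If $j$ fits, then $C_j=\tau_j+p_j$. Otherwise $C_j\le P_j$ and $N_j\ge m-1$. In both cases,
$$C_j\le\tau_j+p_j+P_j\,(1+\delta)^{1-m}(1+\delta)^{N_j}.$$
Given $\tau_j=t$, the quantity $(1+\delta)^{N_j}$ is a product of independent factors, one for each $h\ne j$. The factor of $h$ equals $1+\delta$ with probability $y_{ht}$ and $1$ otherwise, so its mean is $1+\delta y_{ht}$. Take expectations, multiply by $w_j$, and sum over $j$. □

**Theorem 4.4.** *Under Assumption 4.1, an optimal solution $x$ of the linear program satisfies $F(x)\le(1+\varepsilon)Z_m$.*

*Proof.* We use $\ln(1+\delta)\ge\delta-\delta^2/2$, the inequality $1+z\le e^z$, the capacity constraint at $t$, and (2). For all $j$ and $t$ they give
$$(1+\delta)^{1-m}\prod_{h\ne j}(1+\delta y_{ht})\le2\,e^{-(\delta-\delta^2/2)m}\,e^{\delta(1-\delta)m}=2\,e^{-\delta^2m/2}\le\frac\delta m.$$
Hence, by (1) and Lemmas 4.2 and 2.1,
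$$F(x)\le Z_{LP}+\frac\delta m\,Z_1\le(1+9\delta)Z_m\le(1+\varepsilon)Z_m.\qquad\square$$

### 4.3 The deterministic approximation scheme

Since $F$ is an explicit function, the random choices can be removed one job at a time. This yields the main theorem.

**Theorem 4.5** (Skutella & Woeginger)**.** *The problem $\mathrm P\,||\sum w_jC_j$ has a deterministic polynomial time approximation scheme.*

*Proof.* If $m<m_0$, apply Theorem 3.1. Otherwise let $x$ be an optimal solution of the linear program.

In each summand of $F$, a given row of $x$ enters only one factor of each product, and that factor is affine in the row. Thus $F$ is affine in any one row when the other rows are fixed. Each row is a convex combination of unit vectors, so it can be replaced by some unit vector without increasing $F$. Do this for $j=1,\dots,n$ in turn, trying all $|T|$ unit vectors each time.

For the resulting $0$–$1$ matrix $x'$ the sampling step is deterministic. By Lemma 4.3 and Theorem 4.4, the scheduling step returns a schedule of value at most
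$$F(x')\le F(x)\le(1+\varepsilon)Z_m.$$
Solving the linear program and evaluating $F$ exactly at $n|T|$ rational points takes time polynomial in the input size and $1/\varepsilon$ (recall that $m<n$). □

## 5 A supplement on the running time

The degree of the running time depends on $\varepsilon$ only through Theorem 3.1. We remove this dependence by the standard device of gluing short jobs together. In this section $m$ is arbitrary and $\eta:=\delta/m$.

For a schedule obeying Smith's rule, let $L_j\in\mathbb R^m$ be the vector of machine loads caused by jobs $1,\dots,j$. In the Euclidean norm, $\|L_j\|^2-\|L_{j-1}\|^2=2p_jC_j-p_j^2$. Put $a_j:=w_j/p_j-w_{j+1}/p_{j+1}\ge0$ for $j<n$, and $a_n:=w_n/p_n$. Summation by parts gives the known identity (see Goemans & Williamson 2000)
$$\sum_jw_jC_j=\frac12\sum_jw_jp_j+\frac12\sum_ja_j\|L_j\|^2. \tag{3}$$
Applied to one machine, it shows together with Lemma 2.1 that
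$$\frac12\sum_ja_jP_j^2\le Z_1\le mZ_m. \tag{4}$$

Put job $j$ into *group* $g\ge0$ if $(1+\eta)^g\le P_j<(1+\eta)^{g+1}$. Split each nonempty group into at most two *blocks*: its first job $f$, and its *tail* of remaining jobs. The total processing time of the tail is at most $\eta P_f$.

**Lemma 5.1.** *Some schedule of value at most $(1+3\delta)Z_m$ obeys Smith's rule and keeps each block on one machine.*

*Proof.* Take an optimal schedule obeying Smith's rule, with load vectors $L_j^*$. Independently send each block to a random machine, choosing machine $i$ with probability equal to the fraction of the block's processing time that the optimal schedule puts on $i$.

Consider a job $j$, and let $f$ be the first job of its group. Jobs $1,\dots,f$ form a union of blocks, so $\mathbb E[L_f]=L_f^*$. Among these blocks only the tails can be random. A tail of total processing time $q$ contributes at most $q^2\le\eta P_f\,q$ to $\mathbb E\|L_f-L_f^*\|^2$. Therefore
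$$\mathbb E\|L_f\|^2\le\|L_f^*\|^2+\eta P_f^2\le\|L_j^*\|^2+\eta P_j^2.$$
Moreover,
$$\|L_j\|^2-\|L_f\|^2=\langle L_j-L_f,\,L_j+L_f\rangle\le(P_j-P_f)\cdot2P_j\le2\eta P_j^2.$$
So $\mathbb E\|L_j\|^2\le\|L_j^*\|^2+3\eta P_j^2$. By (3) and (4), the expected value of the schedule is at most $(1+3\eta m)Z_m=(1+3\delta)Z_m$. □

**Theorem 5.2.** *For $0<\varepsilon\le1$, a schedule of value at most $(1+\varepsilon)Z_m$ can be computed deterministically in time $2^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}$ times a fixed polynomial in the input size.*

*Proof.* By the proof of Theorem 4.5, only the case $m<m_0$ remains. We use a layered graph with one step per block, in index order. A node lists the times at which the $m$ machines become available, and the source is the zero vector. An arc appends the next block, say of group $g$, to one machine, and then rounds all $m$ times up to multiples of $\eta^2(1+\eta)^g$. Its length is the total weighted completion time of the block. Paths through all layers describe feasible schedules.

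Up to and including group $g$, rounding inserts on each machine a total idle time of at most
$$2\eta^2\sum_{h=0}^g(1+\eta)^h\le4\eta(1+\eta)^g.$$
It therefore delays job $j$ by at most $4\eta P_j$, which costs at most $4\eta Z_1\le4\delta Z_m$ in total. By Lemma 5.1, a shortest path has length at most $(1+7\delta)Z_m\le(1+\varepsilon)Z_m$.

After a block of group $g$, all times are at most $(1+5\eta)(1+\eta)^g\le2(1+\eta)^g$. Hence each layer has at most $(2/\eta^2+1)^m$ nodes. For $m<m_0$ this is $2^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}$. □
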